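\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}

\title{Some sharp constants in the volatility comparison for American options on one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a time-homogeneous diffusion with drift $\mu$ such that $rx-\mu(x)$ is non-decreasing, where $r$ is the interest rate. We prove that an American option with a non-negative continuous reward and a finite maturity $T$ keeps at least half of its value when the volatility function is raised. The constant $1/2$ is optimal for the put and for the employee stock option of Huang and Song. If only $\rho x-\mu(x)$ is non-decreasing for some $\rho>r$, the best constant is $1/2$ when $(\rho-r)T\le 1/2$ and $e^{-(\rho-r)T}$ when $(\rho-r)T\ge1$; in between we give bounds. We also find the best constants for the put with a barrier when $rx-\mu(x)$ is non-negative and non-decreasing.
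\end{abstract}

\section{Introduction}

Fix an interest rate $r>0$ and a filtered probability space carrying a Brownian motion $B$. The price of an asset is a process $X$ with values in $\mathcal I\triangleq(0,+\infty)$ which solves
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathcal I .
\end{equation}
Our standing hypothesis involves a number $\rho\ge r$.

\medskip
\noindent{\bf Assumption A($\rho$).}
\begin{enumerate}
\item[(i)] The functions $\mu$ and $\sigma>0$ are Borel, $\sigma^{-2}$ is locally integrable, and for each $x$ equation \eqref{sde} has a unique strong solution, which never leaves $\mathcal I$.
\item[(ii)] $\theta_\rho(x)\triangleq\rho x-\mu(x)$ is non-decreasing on $\mathcal I$.
\end{enumerate}
The ratio $\theta_r(x)/x$ is the dividend yield. Every Lipschitz drift satisfies (ii) for some $\rho$. The case $\rho=r$ is essentially the hypothesis of Huang and Song \cite{HS}, who also require $0$ to be a natural boundary.

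For a continuous reward $g:\mathcal I\to[0,+\infty)$ and a maturity $T\in(0,+\infty)$, let
\begin{equation}\label{value}
V_\sigma(T,x)\triangleq\sup_{\tau\le T}E_x[e^{-r\tau}g(X_\tau)].
\end{equation}
The perpetual value is $V_\sigma(\infty,x)\triangleq\sup_TV_\sigma(T,x)$. The reward $g(x)=\max\{l,x\}-K$ with $l>K>0$ gives an employee stock option (ESO), and $g(x)=(q-x)^+$ gives the American put. With $\tau_y\triangleq\inf\{t\ge0:X_t=y\}$, the put with a barrier $d>q$ has the value
\begin{equation}\label{barrier}
V^d_\sigma(T,x)\triangleq\sup_{\tau\le T}E_x[e^{-r\tau}(q-X_\tau)^+I_{\{\tau<\tau_d\}}],\qquad x\in(0,d),
\end{equation}
and $V^d_\sigma(\infty,x)$ is defined in the same way.

Huang and Song solve the three perpetual problems. Under their hypotheses, the perpetual ESO and the perpetual put are non-decreasing in $\sigma$ \cite[Propositions 3.5 and 4.6]{HS}. They give no volatility comparison for the barrier put, and they note that no comparison theorem for SDEs is available for this purpose \cite[Remark 3.6]{HS}. We ask how much of their principle survives a finite maturity, a barrier, or a weaker condition on the drift. More precisely, we look for the largest $C$ such that $V_{\sigma_2}\ge C\,V_{\sigma_1}$ whenever $\sigma_1\le\sigma_2$ and the drift is the same.

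Under A($r$) the answer is as follows (Theorems \ref{main}, \ref{sharp} and \ref{thm-barrier}). The entry $1$ is the known principle, and the last row assumes in addition that $\theta_r\ge0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & perpetual & each finite $T$\\ \hline
ESO, put, or all continuous $g\ge0$ & $1$ & $\frac12$\\
put with barrier $d$ & $1-x/d$ & $\frac12(1-x/d)$
\end{tabular}
\end{center}
The constant $1/2$ is approached with one fixed drift and two Black--Scholes volatilities, in a model satisfying all the hypotheses of \cite{HS}. Under A($\rho$), the best constant for general rewards is still $1/2$ if $(\rho-r)T\le1/2$, and it is $e^{-(\rho-r)T}$ if $(\rho-r)T\ge1$. In the remaining range we obtain only upper and lower bounds (Corollary \ref{best}). In Theorem \ref{main} the smaller volatility may be any progressively measurable process. If the larger one is allowed to depend on time, no positive constant exists (Example \ref{timedep}).

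For perpetual problems with general rewards, monotonicity in $\sigma$ goes back to Alvarez \cite{AL03}. For a finite horizon it was proved for convex rewards and linear drift by El Karoui, Jeanblanc-Picqu\'e and Shreve \cite{EJS}, Hobson \cite{Ho} and Janson and Tysk \cite{JT}. Ekstr\"om \cite{Ek} also treats a class of non-convex American rewards, with drift $rx$. Hajek \cite{Ha} and Jourdain and Pag\`es \cite{JP} allow a convex drift for increasing convex rewards. A factor $2$ appears in \cite{Ha} as well, where a tail probability of an It\^o process at a fixed time is bounded by twice that of a dominating Brownian motion with constant coefficients. We are not aware of an earlier comparison at a finite maturity that covers non-convex drifts and arbitrary non-negative rewards.

The usual proofs show that the value function is convex in $x$. This cannot work here, since monotonicity in $\sigma$ is false. Our proof rests on the following picture. Multiplying $\sigma^2$ by $\alpha\le1$ amounts to following $X$ for a fraction $\alpha$ of the time, and the flow $\dot y=\mu(y)$ for the rest. The holder of an option on $X$ can imitate a step of the flow by waiting until $X$ reaches the end point of that step. We show that the total waiting time, weighted by the discount factor, is no longer than the time taken by the flow with probability at least $1/2$ when A($r$) holds. To make this rigorous we replace the imitation by an inequality between space-time potentials, of the kind that appears in Rost's embedding theorem \cite{Ro}.

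Section 2 collects what we need about passage times, and Section 3 proves the lower bound. Section 4 contains the examples for the ESO and the put. Section 5 treats the barrier.

\section{Some preliminaries on the diffusion and its passage times}

We begin with standard facts; see \cite[Chapter II]{BS}. By (ii), $\mu$ is locally bounded. Let $\mathcal L=\frac12\sigma^2\frac{d^2}{dx^2}+\mu\frac d{dx}$, let $S'(x)=\exp(-\int_1^x2\mu/\sigma^2)$, and let $M(dx)=2\,dx/(\sigma^2S')$ be the speed measure. Solutions of differential equations are understood to be $C^1$ with a locally absolutely continuous derivative, and to satisfy the equation almost everywhere.

For $\lambda>0$, the equation $\mathcal Lu=\lambda u$ has a positive increasing solution $\psi_\lambda$ and a positive decreasing solution $\varphi_\lambda$ such that
\[
E_z[e^{-\lambda\tau_y}]=\frac{\psi_\lambda(z)}{\psi_\lambda(y)}\quad(z\le y),\qquad
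E_z[e^{-\lambda\tau_y}]=\frac{\varphi_\lambda(z)}{\varphi_\lambda(y)}\quad(z\ge y).
\]
Since $X$ stays in $\mathcal I$, we have $\psi_\lambda(+\infty)=\varphi_\lambda(0^+)=+\infty$. For bounded Borel $k$, the resolvent $u(y)=E_y\int_0^\infty e^{-\lambda t}k(X_t)\,dt$ solves $\mathcal Lu=\lambda u-k$ and is given by
\begin{equation}\label{res}
u(y)=\frac1{w_\lambda}\Big(\varphi_\lambda(y)\int_0^y\psi_\lambda k\,dM+\psi_\lambda(y)\int_y^\infty\varphi_\lambda k\,dM\Big),
\end{equation}
where $w_\lambda=(\psi_\lambda'\varphi_\lambda-\psi_\lambda\varphi_\lambda')/S'$ is a positive constant.

Let $D_y\triangleq\{z\in\mathcal I:\mu(y)(y-z)>0\}$ be the side of $y$ from which the flow arrives, and put
\[
\kappa_y(\lambda)\triangleq\mu^+(y)\frac{\psi_\lambda'(y)}{\psi_\lambda(y)}-\mu^-(y)\frac{\varphi_\lambda'(y)}{\varphi_\lambda(y)}\ge0 .
\]
Differentiating \eqref{res}, we find that for either sign of $\mu(y)$,
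\begin{equation}\label{first}
\kappa_y(\lambda)u(y)-\mu(y)u'(y)=|\mu(y)|S'(y)\int_{D_y}E_z[e^{-\lambda\tau_y}]\,k(z)\,M(dz).
\end{equation}

A \emph{complete Bernstein function} is a function on $(0,+\infty)$ of the form
\begin{equation}\label{cbf}
\Phi(\lambda)=k_0+k_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+s}\,\nu(ds),
\end{equation}
where $k_0,k_1\ge0$ and $\nu$ is a positive measure with $\int(1+s)^{-1}\nu(ds)<\infty$. We use three facts from \cite[Chapters 5--7]{SSV}.
\begin{itemize}
\item These functions form a convex cone which is closed under pointwise limits.
\item A non-negative function belongs to this cone if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}\lambda\cdot\operatorname{Im}\Phi(\lambda)\ge0$.
\item $e^{-\Phi}$ is the Laplace transform of a measure $\pi_\Phi$ on $[0,+\infty)$. It equals $e^{-k_0}$ times an infinitely divisible law with drift $k_1$ and an absolutely continuous L\'evy measure.
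\end{itemize}
Also, $\Phi(\lambda_0+\cdot)-\Phi(\lambda_0)$ is a complete Bernstein function for $\lambda_0>0$, because
\begin{equation}\label{shift}
\Phi(\lambda_0+\lambda)-\Phi(\lambda_0)=k_1\lambda+\int\frac{\lambda}{\lambda+\lambda_0+s}\,\frac{s}{\lambda_0+s}\,\nu(ds).
\end{equation}

The first part of the next lemma belongs to Krein's theory of strings \cite{KW}. The second is a form of the convexity property found in \cite{AL03}. We give short proofs under our hypotheses.

\begin{lemma}\label{kappa}
Let $y\in\mathcal I$.
\begin{enumerate}
\item[(i)] $\psi_\lambda'(y)/\psi_\lambda(y)$ and $-\varphi_\lambda'(y)/\varphi_\lambda(y)$ are complete Bernstein functions of $\lambda$.
\item[(ii)] $\kappa_y(\rho)\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $b>y$ and $\lambda\in\mathbb C$, let $\phi$ solve $\mathcal L\phi=\lambda\phi$ with $\phi(b)=0$ and $\phi'(b)=-1$. Then $\phi(y)$ and $\phi'(y)$ are entire in $\lambda$, and integration by parts gives
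\[
-\frac{\phi'(y)\overline{\phi(y)}}{S'(y)}=\int_y^b\frac{|\phi'|^2}{S'}\,dz+\lambda\int_y^b|\phi|^2\,dM .
\]
Hence $\phi(y)\ne0$ for $\lambda\notin(-\infty,0)$, and $-\phi'(y)/\phi(y)$ is a complete Bernstein function by the criterion above. For $\lambda>0$, $\phi$ is a multiple of $\varphi_\lambda-(\varphi_\lambda(b)/\psi_\lambda(b))\psi_\lambda$. So $\phi'(y)/\phi(y)\to\varphi_\lambda'(y)/\varphi_\lambda(y)$ as $b\to+\infty$. For $\psi_\lambda$, take $b<y$ and let $b\to0$.

(ii) We may assume $\mu(y)\neq0$. Put $\ell(z)=1+\rho(z-y)/\mu(y)$. On $D_y$ we have $\ell\le1$ and
\[
(\mathcal L-\rho)\ell(z)=\rho\,\frac{\theta_\rho(y)-\theta_\rho(z)}{\mu(y)}\ge0 .
\]
Thus, for a starting point $z\in D_y$, the process $e^{-\rho t}\ell(X_t)$ stopped at $\tau_y$ is a local submartingale bounded above by $e^{-\rho(t\wedge\tau_y)}$. It follows that $\ell(z)\le E_z[e^{-\rho\tau_y}]$. For $z=y-\eps\mu(y)$ and $\eps\downarrow0$, this reads $1-\eps\rho\le1-\eps\kappa_y(\rho)+o(\eps)$.
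\end{proof}

The rest of this section turns a bound on $\Phi$ at one point into a lower bound on the distribution function of $\pi_\Phi$. Let $\Pi$ and $\Pi'$ be independent Poisson processes of rate one, and define
\begin{equation}\label{c}
c(a)\triangleq\inf_{u\ge0}P(\Pi_{a+u}\le\Pi'_u),\qquad a\ge0 .
\end{equation}

\begin{lemma}\label{skellam}
The function $c$ is non-increasing. It equals $1/2$ for $0\le a\le1/2$ and $e^{-a}$ for $a\ge1$.
\end{lemma}

\begin{proof}
Monotonicity is clear. Let $\Delta_u=\Pi_{a+u}-\Pi'_u$ and $f(u)=P(\Delta_u\le0)$. Then $f(0)=e^{-a}$, and $f(+\infty)=1/2$ by the central limit theorem. Let $I_0,I_1$ be the modified Bessel functions, and put $z=2\sqrt{u(a+u)}$. For $u>0$,
\[
f'(u)=P(\Delta_u=1)-P(\Delta_u=0)=e^{-a-2u}\Big(\sqrt{\tfrac{a+u}{u}}\,I_1(z)-I_0(z)\Big).
\]
This has the sign of $I_1(z)/I_0(z)-z/(a+\sqrt{a^2+z^2})$. By the bounds of Amos \cite{Am},
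\[
\frac{z}{1+\sqrt{1+z^2}}\le\frac{I_1(z)}{I_0(z)}\le\frac{z}{\frac12+\sqrt{\frac14+z^2}},\qquad z>0 .
\]
So $f$ is non-increasing if $a\le1/2$, and non-decreasing if $a\ge1$.
\end{proof}

The next two lemmas are in the spirit of Sz\'ekely and Bakirov \cite{SB}, who used a variational argument to find the extremal probabilities for non-negative Gaussian quadratic forms with a given mean.

\begin{lemma}\label{median}
Let $\Phi$ be a complete Bernstein function, $\lambda_0>0$ and $t\ge0$. If $\Phi(\lambda_0)\le\lambda_0t$, then
\[
\int_{[0,t]}e^{-\lambda_0u}\,\pi_\Phi(du)\ge\tfrac12e^{-\lambda_0t}.
\]
\end{lemma}

\begin{proof}
Let $Z$ have the law $e^{\Phi(\lambda_0)-\lambda_0u}\pi_\Phi(du)$. Since $\Phi$ is concave and non-negative, the mean of $Z$ is $m=\Phi'(\lambda_0)\le\Phi(\lambda_0)/\lambda_0\le t$. The integral equals $e^{-\Phi(\lambda_0)}P(Z\le t)$, so it suffices to show that $P(Z\le m)\ge1/2$.

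By \eqref{shift} with $v=1/(\lambda_0+s)$, there is a measure $\tilde\nu$ on $(0,+\infty)$ such that
\[
-\log E[e^{-\lambda Z}]=k_1\lambda+\int\frac{\lambda v}{1+\lambda v}\,\tilde\nu(dv),\qquad m=k_1+\int v\,\tilde\nu(dv).
\]
If $\tilde\nu=0$, then $Z=m$. Otherwise $E[e^{i\xi(m-Z)}]=e^{-A(\xi)+iJ(\xi)}$ for $\xi>0$, where
\[
A(\xi)=\int\frac{(\xi v)^2}{1+(\xi v)^2}\,\tilde\nu(dv),\qquad J(\xi)=\int\frac{(\xi v)^3}{1+(\xi v)^2}\,\tilde\nu(dv).
\]
The function $A$ is increasing, and $J$ is an increasing $C^1$ bijection of $(0,+\infty)$. Moreover $\xi J'(\xi)=\int p(\xi v)\,\tilde\nu(dv)$ with
\[
p(z)=\frac{z^3(3+z^2)}{(1+z^2)^2},\qquad p'(z)=\frac{z^2(9+2z^2+z^4)}{(1+z^2)^3}>0 .
\]
Hence $w(J(\xi))\triangleq e^{-A(\xi)}/(\xi J'(\xi))$ defines a positive decreasing function $w$. By Fourier inversion,
\begin{align*}
P(Z<m)-P(Z>m)&=\lim_{L\to\infty}\frac2\pi\int_0^Le^{-A(\xi)}\sin J(\xi)\,\frac{d\xi}\xi\\
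&=\lim_{n\to\infty}\frac2\pi\int_0^{2\pi n}w(j)\sin j\,dj .
\end{align*}
The last integral is non-negative over each period, which proves the claim.
\end{proof}

\begin{lemma}\label{extremal}
If $\Phi$ is a complete Bernstein function, $a>0$ and $\Phi(a)\le a$, then $\pi_\Phi([0,1])\ge c(a)$.
\end{lemma}

\begin{proof}
Adding a positive constant to $\Phi$ decreases $\pi_\Phi$, so we may assume $\Phi(a)=a$. By \eqref{cbf}, such functions are exactly those of the form
\[
\Phi_\omega(\lambda)=\int_{[0,\infty]}\frac{\lambda(a+s)}{\lambda+s}\,\omega(ds),
\]
where $\omega$ is a probability measure on $[0,\infty]$ and the integrand is $\lambda$ at $s=\infty$. Write $\pi_\omega$ for the corresponding measure and $F(\omega)=\pi_\omega([0,1])$. Suppose that $\inf F<c(a)$. We reach a contradiction in four steps.

{\bf Step 1.} We show that the infimum is attained at some $\omega\ne\delta_\infty$. Take a minimizing sequence $\omega_n$ converging weakly to some $\omega$. Then $\Phi_{\omega_n}\to\Phi_\omega$ pointwise, so $\pi_{\omega_n}\to\pi_\omega$ vaguely on $[0,+\infty)$. If $\omega=\delta_\infty$, then $\pi_\omega=\delta_1$, and Lemma \ref{median} gives
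\[
\tfrac12e^{-a}\le e^{-a}F(\omega_n)+\int(e^{-au}-e^{-a})^+\pi_{\omega_n}(du)=e^{-a}F(\omega_n)+o(1).
\]
This is impossible, since $c(a)\le1/2$. So the drift $\omega(\{\infty\})$ is less than $1$. The L\'evy measure is absolutely continuous, so $\pi_\omega$ can have an atom only at the drift. This is clear for a finite L\'evy measure, and an infinite one gives no atom at all \cite[Theorem 27.4]{Sa}. Thus $\pi_\omega(\{1\})=0$ and $F(\omega_n)\to F(\omega)$. Fix this minimizer $\omega$.

{\bf Step 2.} We compute the effect of a perturbation. Let $\gamma$ be a finite signed measure of total mass zero, with compact support in $[0,+\infty)$, such that $\omega+\gamma\ge0$. Put
\[
h(\lambda)\triangleq\Phi_{\omega+\gamma}(\lambda)-\Phi_\omega(\lambda)=\lambda(a-\lambda)\int\frac{\gamma(ds)}{\lambda+s},\qquad \mathcal K(\lambda)\triangleq\frac{e^{-h(\lambda)}-1}{\lambda}.
\]
The function $\mathcal K$ is holomorphic outside $-\operatorname{supp}\gamma$, is $O(1/|\lambda|)$ at infinity, and vanishes at $a$. Let $\oint$ denote integration over a contour that encloses $-\operatorname{supp}\gamma$ but not $a$. For large $\lambda$, $\mathcal K$ is the Laplace transform of $u\mapsto\frac1{2\pi i}\oint e^{\zeta u}\mathcal K(\zeta)\,d\zeta$.

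The right-continuous function $u\mapsto(\pi_{\omega+\gamma}-\pi_\omega)([0,u])$ has Laplace transform $\mathcal Ke^{-\Phi_\omega}$. It is therefore the convolution of the preceding function with $\pi_\omega$. Define the entire function
\[
H(s)\triangleq(a+s)\int_{[0,1]}e^{-s(1-u)}\,\pi_\omega(du).
\]
Evaluating the convolution at $1$ gives, with $C=0$,
\begin{equation}\label{pert}
F(\omega+\gamma)-F(\omega)=\frac1{2\pi i}\oint\big(e^{-h(\lambda)}-1\big)\frac{H(-\lambda)-C}{\lambda(a-\lambda)}\,d\lambda .
\end{equation}
In fact \eqref{pert} holds for every constant $C$, since $\mathcal K(\lambda)/(a-\lambda)$ is holomorphic outside the contour and is $O(|\lambda|^{-2})$.

Replace $\gamma$ by $\eps\gamma$ and let $\eps\downarrow0$. By the residue theorem and the minimality of $\omega$, we get $\int H\,d\gamma\le0$. Take $\gamma=\omega(O)\delta_s-\omega|_O$, where $s\ge0$ is arbitrary and $O$ is a shrinking neighbourhood of a finite point of $\operatorname{supp}\omega$. It follows that every such point maximizes $H$ on $[0,+\infty)$. From now on, $C$ is this maximum.

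By Lemma \ref{median}, $C>0=H(-a)$, so $H$ is not constant. Hence the finite points of $\operatorname{supp}\omega$ are isolated, and are atoms. At each positive one, $H-C$ has a zero of finite even order.

{\bf Step 3.} We show that there is only one finite atom. Suppose $s_1>0$ and $s_2\ge0$ are distinct finite atoms, and let $n_j$ be the order of the zero of $H-C$ at $s_j$. If both atoms are positive, label them so that $n_1\le n_2$. Put $w=\omega(\{s_1\})$ and $b_j=s_j(a+s_j)$. For fixed $y,z\in\mathbb R$ and small $\eps>0$, apply \eqref{pert} to
\[
\gamma=(w+\eps y)\,\delta_{s_1+\eps^2z}-w\,\delta_{s_1}-\eps y\,\delta_{s_2},
\]
with the two circles $\lambda=-s_j+\eps\zeta$, $|\zeta|=1$, as the contour. Uniformly on the first circle,
\[
-h(\lambda)\to b_1\Big(\frac y\zeta-\frac{wz}{\zeta^2}\Big),\qquad \frac{H(-\lambda)-C}{\lambda(a-\lambda)}=e_1(\eps\zeta)^{n_1}(1+O(\eps)),
\]
where $e_1$ is real and non-zero. So this circle contributes $\eps^{n_1+1}(e_1Q(y,z)+o(1))$, where $Q(y,z)$ is the coefficient of $\xi^{n_1+1}$ in $\exp(b_1y\xi-b_1wz\xi^2)$. Since $n_1\ge2$ is even, the polynomial $Q$ is odd in $y$ and contains the monomial $yz^{n_1/2}$.

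If $s_2=0$, both factors of the integrand in \eqref{pert} are holomorphic inside the second circle, which then contributes nothing. If $s_2>0$, then $-h(\lambda)\to-b_2y/\zeta$ on that circle, and its contribution is $\eps^{n_2+1}(e_2y^{n_2+1}+o(1))$ for a real constant $e_2$.

In all cases $\eps^{-n_1-1}(F(\omega+\gamma)-F(\omega))$ converges to a polynomial that is odd in $y$ and contains $yz^{n_1/2}$. Such a polynomial takes negative values, which contradicts minimality.

{\bf Step 4.} We now know that $\omega=p\delta_s+(1-p)\delta_\infty$ with $p\in(0,1]$ and $s\in[0,+\infty)$. Then $\pi_\omega$ is the law of $1-p$ plus a sum of $\Pi_{p(a+s)}$ independent exponential variables of rate $s$. If $s=0$, these variables are infinite and their mass is lost. Therefore
\[
F(\omega)=P(\Pi_{pa+ps}\le\Pi'_{ps})\ge c(pa)\ge c(a),
\]
which is the required contradiction.
\end{proof}

\begin{proposition}\label{clock}
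Let $\Phi$ be a complete Bernstein function and $t\ge0$. If $\Phi(\rho)\le\rho t$, then
\[
\int_{[0,t]}e^{-ru}\,\pi_\Phi(du)\ge c\big((\rho-r)t\big)\,e^{-rt}.
\]
\end{proposition}

\begin{proof}
If $\Phi(r)\le rt$, use Lemma \ref{median} and $c\le1/2$. Otherwise $rt<\Phi(r)\le\Phi(\rho)\le\rho t$, so $a\triangleq(\rho-r)t>0$. By \eqref{shift}, $\Psi(\lambda)\triangleq\Phi(r+\lambda/t)-rt$ is then a complete Bernstein function, and $\Psi(a)\le a$. The measure $\pi_\Psi$ is the image of $e^{r(t-u)}\pi_\Phi(du)$ under $u\mapsto u/t$. Now apply Lemma \ref{extremal}.
\end{proof}

\section{On American options with a general reward}

Throughout this section $(\mu,\sigma)$ satisfies A($\rho$). We call a continuous adapted process $Y$ with values in $\mathcal I$ \emph{dominated} if
\[
dY_t=\mu(Y_t)\,dt+\beta_t\,dB_t,\qquad Y_0=x,\qquad|\beta_t|\le\sigma(Y_t),
\]
for some progressively measurable $\beta$. It need not be Markov, and $\beta$ may vanish. For such a process put $\alpha_t=\beta_t^2/\sigma^2(Y_t)\in[0,1]$ and
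\[
\Phi_t(\lambda)\triangleq\int_0^t\big[\alpha_s\lambda+(1-\alpha_s)\kappa_{Y_s}(\lambda)\big]\,ds .
\]
The two logarithmic derivatives in $\kappa_y$ are continuous in $y$. Freezing them along finer and finer partitions of $[0,t]$, we see from Lemma \ref{kappa} that, path by path,
\begin{equation}\label{Phi}
\Phi_t\text{ is a complete Bernstein function, and }\Phi_t(\rho)\le\rho t .
\end{equation}
In the picture of the introduction, $\pi_{\Phi_t}$ is the law of the time that $X$ needs to imitate the path $(Y_s)_{s\le t}$.

For a Borel function $f\ge0$ on $[0,+\infty)\times\mathcal I$, define
\[
Q_sf(t,y)\triangleq E_y[f(t+s,X_s)],\qquad Uf\triangleq\int_0^\infty Q_sf\,ds .
\]

\begin{lemma}\label{potential}
Let $Y$ be dominated and let $\tau$ be a bounded stopping time. For every Borel $f\ge0$,
\begin{equation}\label{pot}
E\int Uf(t,Y_\tau)\,\pi_{\Phi_\tau}(dt)\le Uf(0,x).
\end{equation}
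\end{lemma}

\begin{proof}
The random measure $\pi_{\Phi_\tau}$ is measurable because its Laplace transform is. So the left and right sides of \eqref{pot} are the integrals of $f$ against two measures $\Gamma_Y$ and $\Gamma_X$ on $[0,+\infty)\times\mathcal I$. Both are finite on bounded time intervals.

Let $k$ be the indicator of a Borel set $O\subset\mathcal I$, let $\lambda>0$, and let $u$ be the resolvent \eqref{res}. For $f(t,y)=e^{-\lambda t}k(y)$ we have $Uf(t,y)=e^{-\lambda t}u(y)$. Denote the right side of \eqref{first} by $n_y(\lambda)$.

By the It\^o--Tanaka and occupation time formulas, It\^o's formula applies to $u(Y)$ with any Borel version of $u''$. Choose the version for which $\frac12\sigma^2u''=\lambda u-k-\mu u'$ everywhere. By \eqref{first}, the drift of $e^{-\Phi_t(\lambda)}u(Y_t)$ is $e^{-\Phi_t(\lambda)}$ times
\[
\mu u'+\alpha_t(\lambda u-k-\mu u')-\big(\alpha_t\lambda+(1-\alpha_t)\kappa_{Y_t}(\lambda)\big)u=-\alpha_tk-(1-\alpha_t)n_{Y_t}(\lambda),
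\]
where the functions are evaluated at $Y_t$. Localize, and pass to the limit using $0\le u\le1/\lambda$ and monotone convergence. This gives
\begin{equation}\label{ito}
u(x)-E\big[e^{-\Phi_\tau(\lambda)}u(Y_\tau)\big]=E\int_0^\tau e^{-\Phi_s(\lambda)}\big[\alpha_sk(Y_s)+(1-\alpha_s)n_{Y_s}(\lambda)\big]\,ds .
\end{equation}

As functions of $\lambda$, both $e^{-\Phi_s}$ and $n_y$ are completely monotone. Products and convergent mixtures of completely monotone functions are completely monotone. By Bernstein's theorem, the right side of \eqref{ito} is therefore the Laplace transform of a positive measure. The left side is the Laplace transform of $\Gamma_X(\cdot\times O)-\Gamma_Y(\cdot\times O)$. By uniqueness of Laplace transforms, $\Gamma_Y\le\Gamma_X$ on all rectangles, and hence on all Borel sets.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let A($\rho$) hold, let $g\ge0$ be continuous, and let $Y$ be dominated. For every $T\in(0,+\infty)$,
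\begin{equation}\label{mainineq}
V_\sigma(T,x)\ge c\big((\rho-r)T\big)\,\sup_{\tau\le T}E[e^{-r\tau}g(Y_\tau)],
\end{equation}
where $c$ is defined in \eqref{c}. In particular, if $(\mu,\sigma_1)$ and $(\mu,\sigma_2)$ satisfy A($r$) and $\sigma_1\le\sigma_2$, then
\[
V_{\sigma_2}(T,x)\ge\tfrac12V_{\sigma_1}(T,x).
\]
\end{theorem}

\begin{proof}
By monotone convergence we may assume that $g$ is bounded. Let $G(t,y)=e^{-rt}g(y)I_{\{t<T\}}$. For $\delta>0$ define a bounded Borel function $v$ by backward recursion:
\[
v=0\ \text{ for }t\ge T,\qquad v=\max\{G,Q_\delta v\}\ \text{ for }t<T .
\]
Then $Q_sv(0,x)$ is the value of stopping $G(t,X_t)$ at the dates $s,s+\delta,s+2\delta,\dots$. In particular $Q_sv(0,x)\le V_\sigma(T,x)$.

The function $f=(v-Q_\delta v)/\delta$ is non-negative, and $Uf=\delta^{-1}\int_0^\delta Q_sv\,ds$. Hence
\[
Uf(0,x)\le V_\sigma(T,x),\qquad Uf\ge\frac1\delta\int_0^\delta Q_sG\,ds .
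\]
The last average tends to $G$ pointwise as $\delta\to0$, because $g$ and the paths of $X$ are continuous. By Lemma \ref{potential} and Fatou's lemma, every bounded stopping time $\tau$ satisfies
\begin{equation}\label{embed}
E\Big[g(Y_\tau)\int_{[0,T)}e^{-rt}\,\pi_{\Phi_\tau}(dt)\Big]\le V_\sigma(T,x).
\end{equation}
If $\tau<T$, then by \eqref{Phi} and Proposition \ref{clock} the inner integral is at least $c((\rho-r)\tau)e^{-r\tau}\ge c((\rho-r)T)e^{-r\tau}$. For a general $\tau\le T$, apply this to $\tau\wedge(T-1/n)$ and let $n\to\infty$. This proves \eqref{mainineq}. The last assertion follows from $c(0)=1/2$.
\end{proof}

\begin{remark}\label{perpetual}
Suppose $\rho=r$ and let $T\to\infty$ in \eqref{embed}. The inner integral increases to $e^{-\Phi_\tau(r)}\ge e^{-r\tau}$. This recovers the perpetual principle $V_{\sigma_2}(\infty,x)\ge V_{\sigma_1}(\infty,x)$ of \cite{AL03,HS}.
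\end{remark}

\begin{remark}
Suppose that A($r$) holds and the true volatility is only known to be at most $\sigma$. By \eqref{mainineq}, the largest American price over all such models lies between $V_\sigma(T,x)$ and $2V_\sigma(T,x)$, whether or not $g$ is convex.
\end{remark}

\section{On sharpness for the ESO and the American put}

In the examples below, $\log X$ has a bounded drift and a diffusion coefficient that is bounded and bounded away from zero. That coefficient is either Lipschitz in space, or time-independent and piecewise constant. So the equations have unique strong solutions \cite{Na,Zv}, and $0$ is a natural boundary in the time-homogeneous cases. We write $V_{[\eta]}$ for the value \eqref{value} under the Black--Scholes volatility $\sigma(y)=\eta y$.

Our basic drift is
\begin{equation}\label{bang}
\mu(y)=-ry\operatorname{sgn}(y-1),\qquad\operatorname{sgn}0=0 .
\end{equation}
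The stock pays no dividend below the level $1$ and has yield $2r$ above it. Thus $\theta_r$ is non-negative and non-decreasing. Since $\mu\le r$, the transversality condition $E_x[e^{-rt}X_t]\to0$ of \cite{HS} holds as well.

\begin{lemma}\label{paths}
Let $\sigma(y)=\eta y$ and $Z=\log X$, and fix $T<\infty$.
\begin{enumerate}
\item[(i)] Suppose that $b(z)\triangleq e^{-z}\mu(e^z)$ is bounded and non-increasing, and that $z_t=Z_0+\int_0^tb(z_s)\,ds$. Then $|Z_t-z_t|\le2\max_{s\le t}|\eta B_s-\eta^2s/2|$.
\item[(ii)] For the drift \eqref{bang} there is a random variable $\Xi\ge0$, not depending on $\eta$, such that $E[e^{\Xi}]<\infty$ and, for $\eta^2\le r$ and $t\le T$,
\begin{equation}\label{overshoot}
\min\{Z_0,0\}-\eta^{3/2}\Xi\le Z_t\le\max\{Z_0,0\}+\eta^{3/2}\Xi .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $dZ_t=(b(Z_t)-\eta^2/2)\,dt+\eta\,dB_t$.

(i) Integrate from the last zero of $Z-z$ before $t$. On that interval $b(Z)-b(z)$ can only reduce $|Z-z|$.

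(ii) Let $L$ be the H\"older constant of order $1/3$ of $B$ on $[0,T]$. It has Gaussian tails by Fernique's theorem, so $\Xi\triangleq(2L^3/r)^{1/2}$ satisfies $E[e^\Xi]<\infty$. If $Z_t>\max\{Z_0,0\}$, let $s$ be the last time before $t$ at which $Z$ equals this level. Then $b(Z)=-r$ on $(s,t]$, so
\[
0<Z_t-Z_s\le\eta L(t-s)^{1/3}-\tfrac r2(t-s).
\]
This forces $(t-s)^{1/3}\le(2\eta L/r)^{1/2}$, and hence $Z_t-Z_s\le\eta^{3/2}\Xi$. The lower bound is proved in the same way, using $r-\eta^2/2\ge r/2$.
\end{proof}

\begin{lemma}\label{half}
Take the drift \eqref{bang}, fix $T<\infty$, and let $\eps=\eta^{5/4}$ with $\eta$ small. Consider either
\begin{enumerate}
\item[(a)] the put with $q=e^{\eps}$, at $x=e^{rT}$; or
\item[(b)] the ESO with $l=e^{-\eps}$ and $K=l-\eps^2$, at $x=e^{-rT}$.
\end{enumerate}
Then, as $\eta\to0$,
\[
V_{[\eta]}(T,x)\le\eps\big(\tfrac12e^{-rT}+o(1)\big),\qquad\liminf_{\eta'\to0}V_{[\eta']}(T,x)\ge\eps\big(e^{-rT}+o(1)\big).
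\]
\end{lemma}

\begin{proof}
In both cases the flow started at $x$ reaches $1$ at time $T$. By Lemma \ref{paths}(i) and Fatou's lemma, $\liminf_{\eta'\to0}V_{[\eta']}(T,x)\ge e^{-rT}g(1)$. Since $g(1)=\eps(1+o(1))$, this is the second claim.

Let $\varsigma=\tau_q$ in case (a) and $\varsigma=\tau_l$ in case (b). The rewards satisfy, respectively,
\[
g(y)\le(q-1)I_{\{y\le q\}}+(1-y)^+,\qquad g(y)\le\eps^2+(1-l)I_{\{y\ge l\}}+(y-1)^+ .
\]
By \eqref{overshoot}, for $\eta\le1$ the last term in each bound is at most $\eta^{3/2}e^{\Xi}$ along the path up to time $T$. As $\eta^{3/2}=o(\eps)$, we obtain
\[
V_{[\eta]}(T,x)\le\eps\,E_x[e^{-r\varsigma}I_{\{\varsigma\le T\}}]+o(\eps).
\]
Up to time $\varsigma$ we have $Z_t=\pm r(T-t)+\eta B_t-\eta^2t/2$, and $Z_\varsigma=\pm\eps$, with the upper signs in case (a). Hence, almost surely, $\varsigma\to T$ and
\[
\frac{r(\varsigma-T)}{\eta}=\pm\Big(B_\varsigma-\frac{\eta\varsigma}2\Big)-\frac\eps\eta\longrightarrow\pm B_T .
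\]
So the expectation tends to $e^{-rT}P(\pm B_T<0)=\frac12e^{-rT}$.
\end{proof}

\begin{theorem}\label{sharp}
Let $r>0$, $T\in(0,+\infty)$ and $\delta>0$.
\begin{enumerate}
\item[(i)] Take the drift \eqref{bang}, which satisfies A($r$). For the put, and also for the ESO, there are contract parameters, a point $x$ and numbers $0<\eta'<\eta$ such that
\[
V_{[\eta]}(T,x)<(\tfrac12+\delta)\,V_{[\eta']}(T,x).
\]
\item[(ii)] For every $\rho>r$ there are Lipschitz functions $\mu$ and $\sigma_1\le\sigma_2$ satisfying A($\rho$), and a point $x$, such that the put with strike $1$ satisfies
\[
V_{\sigma_2}(T,x)<\big(e^{-(\rho-r)T}+\delta\big)V_{\sigma_1}(T,x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{half}, by choosing first $\eta$ and then $\eta'$ small.

For (ii), let $N,\eta>0$ and $x=1-e^{-\rho T}$, and put
\[
\mu(y)=-\min\{Ny,\rho(1-y)^+\},\quad\sigma_1(y)=\eta y,\quad\sigma_2(y)=\eta y+\eta^{-1}y(1-y)^+ .
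\]
Since $\mu'\le\rho$ almost everywhere, A($\rho$) holds. The flow from $x$ is decreasing, and it equals $1-e^{-\rho(T-t)}$ as long as it exceeds $\rho/(N+\rho)$. So it is at most $\rho/(N+\rho)$ at time $T$. As $\eta\to0$, the diffusion with volatility $\sigma_1$ converges to the flow, and therefore
\begin{equation}\label{low}
\liminf_{\eta\to0}V_{\sigma_1}(T,x)\ge e^{-rT}\frac N{N+\rho}.
\end{equation}

Now let $X$ have volatility $\sigma_2$. Apply It\^o's formula to $f(y)=\frac12((1-y)^+)^2$. Since $0\le f\le\frac12$ and $\mu f'\ge0$, we get $E_x\int_0^T\sigma_2^2(X_t)I_{\{X_t<1\}}\,dt\le1$. Moreover
\[
|\mu(y)|\le(N+\rho)\,y(1-y)^+\le(N+\rho)\,\eta\,\sigma_2(y)I_{\{y<1\}} .
\]
By the Cauchy--Schwarz inequality, $E_x\int_0^T|\mu(X_t)|\,dt\le(N+\rho)\eta\sqrt T$.

Above the level $1$, $X$ is a driftless geometric Brownian motion with volatility $\eta$. Hence $X_t\le e^{2\eta B^*}$ for $t\le T$, where $B^*=\max_{t\le T}|B_t|$. For every $\tau\le T$ we conclude that
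\begin{align*}
E_x[(1-X_\tau)^+]&=1-E_x[X_\tau]+E_x[(X_\tau-1)^+]\\
&\le e^{-\rho T}+(N+\rho)\eta\sqrt T+E[e^{2\eta B^*}-1].
\end{align*}
Thus $\limsup_{\eta\to0}V_{\sigma_2}(T,x)\le e^{-\rho T}$. In view of \eqref{low}, it suffices to take $N$ large and then $\eta$ small.
\end{proof}

Theorems \ref{main} and \ref{sharp} and Lemma \ref{skellam} combine as follows, since A($r$) implies A($\rho$).

\begin{corollary}\label{best}
Fix $\rho\ge r>0$ and $T\in(0,+\infty)$, and put $a=(\rho-r)T$. Let $C$ be the largest constant such that $V_{\sigma_2}(T,x)\ge C\,V_{\sigma_1}(T,x)$ for all $x$, all continuous $g\ge0$, and all $\mu$ and $\sigma_1\le\sigma_2$ satisfying A($\rho$). Then
\[
c(a)\le C\le\min\{\tfrac12,e^{-a}\}.
\]
In particular, $C=1/2$ if $a\le1/2$, and $C=e^{-a}$ if $a\ge1$. The same holds if $g$ ranges over put rewards only.
\end{corollary}

\begin{remark}
We have not determined $C$ for $1/2<a<1$. The extremal laws in Lemma \ref{extremal} are compound Poisson, and we do not know whether a diffusion model can realize them.
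\end{remark}

The last example of this section shows that the larger volatility must be time-homogeneous in Theorem \ref{main}.

\begin{example}\label{timedep}\rm
Take the drift \eqref{bang}, the point $x=e^{rT}$, and a put with $1<q<e^{rT/4}$. Let $m_1=e^{3rT/4}$, $m_2=q^2x$ and $\chi(y)=((y-m_1)(m_2-y))^+$. Put
\[
\sigma(t,y)=\eta y+n\,e^{-rt}\chi(e^{rt}y)I_{\{t<T/2\}}\ge\eta y .
\]
For $y\le1$ we have $\sigma(t,y)=\eta y$, so the lower bound in \eqref{overshoot} still holds. The price $V_\sigma$ in this model therefore satisfies $V_\sigma\le(q-1)P_x(\tau_q\le T)+\eta^{3/2}E[\Xi]$.

Until $X$ reaches $1$, the process $e^{rt}X_t$ coincides with the solution $W^\eta$ of
\[
dW_t=\big(\eta W_t+n\chi(W_t)I_{\{t<T/2\}}\big)dB_t,\qquad W_0=x .
\]
The coefficient is Lipschitz, so $W^\eta\to W^0$ uniformly on $[0,T]$ in probability as $\eta\to0$. The martingale $W^0$ stays in $(m_1,m_2)$ and is constant after $T/2$. Since $e^{-rT/2}m_1>q$, it follows that $\limsup_{\eta\to0}P_x(\tau_q\le T)\le P(W^0_{T/2}\le qx)$. On the other hand, $\liminf_{\eta\to0}V_{[\eta]}(T,x)\ge e^{-rT}(q-1)$ by Lemma \ref{paths}(i). Hence
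\[
\limsup_{\eta\to0}\frac{V_\sigma}{V_{[\eta]}(T,x)}\le e^{rT}P(W^0_{T/2}\le qx).
\]
By time scaling and martingale convergence, as $n\to\infty$ the law of $W^0_{T/2}$ tends to the law on $\{m_1,m_2\}$ with mean $x$. So the right side tends to $e^{rT}(m_2-x)/(m_2-m_1)$. This tends to $0$ as $q\downarrow1$.
\end{example}

\section{On the best constants for the put with a barrier}

In this section $g(y)=(q-y)^+$. We use the following consequence of the strong Markov property. If $\tau\le T$ is a stopping time and $y\in\mathcal I$, then
\begin{equation}\label{markov}
E_x[e^{-r\tau}g(X_\tau)\mid\mathcal F_{\tau_y}]\le e^{-r\tau_y}V_\sigma(T,y)\quad\text{on }\{\tau\ge\tau_y\}.
\end{equation}

\begin{lemma}\label{knock}
Let A($r$) hold with $\theta_r\ge0$. For $x\in(0,d)$ and $T\in(0,+\infty]$,
\[
V^d_\sigma(T,x)\ge(1-x/d)\,V_\sigma(T,x).
\]
\end{lemma}

\begin{proof}
It suffices to treat finite $T$. The process $e^{-rt}X_t$ is a non-negative supermartingale, so $E_x[e^{-r\tau_d}]\le x/d$. By \eqref{markov} with $y=d$,
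\[
V_\sigma(T,x)\le V_\sigma^d(T,x)+\frac xd\,V_\sigma(T,d).
\]
It remains to check that $V_\sigma(T,d)\le V_\sigma(T,x)$. Under $P_d$, stopping before $\tau_x$ pays at most $g(x)\le V_\sigma(T,x)$. Stopping at or after $\tau_x$ is covered by \eqref{markov}.
\end{proof}

\begin{theorem}\label{thm-barrier}
Let $(\mu,\sigma_1)$ and $(\mu,\sigma_2)$ satisfy A($r$), with $\theta_r\ge0$ and $\sigma_1\le\sigma_2$ on $\mathcal I$. For $x\in(0,d)$ and $T\in(0,+\infty)$,
\begin{align}
V^d_{\sigma_2}(\infty,x)&\ge\Big(1-\frac xd\Big)V^d_{\sigma_1}(\infty,x),\label{b1}\\
V^d_{\sigma_2}(T,x)&\ge\frac12\Big(1-\frac xd\Big)V^d_{\sigma_1}(T,x).\label{b2}
\end{align}
For any given values of $r$, $T$ and the ratio $x/d$, neither constant can be increased.
\end{theorem}

\begin{proof}
Apply Lemma \ref{knock} to $\sigma_2$, then Remark \ref{perpetual} or Theorem \ref{main}, and finally $V_{\sigma_1}\ge V^d_{\sigma_1}$. This gives \eqref{b1} and \eqref{b2}.

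For sharpness, note that where $\mu(y)=-Ny$ and $\sigma(y)=\Lambda y$, we have $\mathcal Ly^p=0$ with $p=1+2N/\Lambda^2$.

{\bf Sharpness of \eqref{b1}.} Fix $q,x,d$, and take $\mu(y)=-Ny$, $\sigma_1(y)=\eta y$ and $\sigma_2(y)=\Lambda y$. Stopping at a fixed time $t$ shows that
\[
\liminf_{\eta\to0}V^d_{\sigma_1}(\infty,x)\ge e^{-rt}(q-xe^{-Nt})^+ .
\]
So $V^d_{\sigma_1}(\infty,x)$ is arbitrarily close to $q$ for suitable $N$ and $\eta$. The function $q(1-(y/d)^p)$ is bounded, harmonic for the second diffusion, and at least $g$ on $(0,d]$. By optional stopping, $V^d_{\sigma_2}(\infty,x)\le q(1-(x/d)^p)$. This tends to $q(1-x/d)$ as $\Lambda\to\infty$.

{\bf Sharpness of \eqref{b2}.} We place the previous model above that of Lemma \ref{half}. Let $x_0=e^{rT}$, and choose $x$ and $d$ with the given ratio and $x>2x_0$. For small $\eta$ put $\eps=\eta^{5/4}$, $q=e^\eps$ and $m=x_0\exp(\eta^{4/3})$, so that $q<x_0<m<2x_0$. For $N\ge r$ and $0<\eta'<\eta<\Lambda$, let $\sigma_1(y)=\eta'y$ and
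\[
(\mu(y),\sigma_2(y))=\begin{cases}(-ry\operatorname{sgn}(y-1),\ \eta y),&y\le m,\\ (-Ny,\ \Lambda y),&y>m.\end{cases}
\]
Then $\theta_r$ is non-negative and non-decreasing.

The flow from $x$ is decreasing and reaches $m$ at time $t_N=N^{-1}\log(x/m)$. For large $N$ its position at time $T$ is $\exp(\eta^{4/3}+rt_N)$. By Lemma \ref{paths}(i), and since $\eta^{4/3}=o(\eps)$, we can choose $N$ and $\eta'$ depending on $\eta$ so that
\begin{equation}\label{b3}
V^d_{\sigma_1}(T,x)\ge\eps\big(e^{-rT}+o(1)\big)\qquad(\eta\to0).
\end{equation}

Under $\sigma_2$, a positive payoff requires $\tau_m<\tau_d$ and $\tau\ge\tau_{x_0}$. By \eqref{markov},
\[
V^d_{\sigma_2}(T,x)\le P_x(\tau_m<\tau_d)\,V_{\sigma_2}(T,x_0)=\frac{d^p-x^p}{d^p-m^p}\,V_{\sigma_2}(T,x_0).
\]
Started at $x_0$, this diffusion agrees until $\tau_m$ with the one in Lemma \ref{half}(a). By \eqref{overshoot},
\[
P_{x_0}(\tau_m\le T)\le P(\Xi\ge\eta^{-1/6})=o(\eps).
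\]
Since $g\le q$, Lemma \ref{half} gives $V_{\sigma_2}(T,x_0)\le\eps(\frac12e^{-rT}+o(1))$, uniformly in $N$ and $\Lambda$. Choose $\Lambda$ so large that $(d^p-x^p)/(d^p-m^p)\le(d-x)/(d-2x_0)$. Together with \eqref{b3}, this yields
\[
\limsup_{\eta\to0}\frac{V^d_{\sigma_2}(T,x)}{V^d_{\sigma_1}(T,x)}\le\frac12\cdot\frac{d-x}{d-2x_0}.
\]
Letting $d\to\infty$ with $x/d$ fixed completes the proof.
\end{proof}

\end{document}
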